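# Excitatory spike pattern detectors earn at most a quarter of a nat per afferent, and only integrators come close

Claude

*Autonomous unpublished manuscript*

## Abstract

A single neuron can detect a repeating spike pattern hidden in Poisson activity. When the signal-to-noise ratio (SNR) is maximized, the best detector usually has a short membrane time constant $\tau$ and ignores most of the pattern. Here we ask which detector makes the fewest false alarms. The neuron sums $N$ independent Poisson afferents of rate $f$, with non-negative weights and a common non-negative postsynaptic potential. It must reach threshold on at least half of the presentations of a jittered pattern of duration $L$. As $N\to\infty$ with the other parameters fixed, the smallest false alarm probability is $e^{-N\mathcal E+o(N)}$, and we compute $\mathcal E$. We prove that $\mathcal E<1/4$ for all rates, jitters, durations and (piecewise continuous, exponentially decaying) potential shapes. The constant is sharp, and approaching it requires integrating many spikes per afferent. For the leaky integrate-and-fire neuron, as $L\to\infty$ at fixed rate and jitter, the optimal time constant is $\tau\sim4L/\log(fL)$. In contrast, the exponent of the SNR-optimal spike-count strategy tends to zero with the jitter. The ceiling follows from an inequality of independent interest: among infinitely divisible laws with no negative jumps and a finite third moment, the Gaussian maximizes the expected one-sided Cramér transform.

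**Keywords:** leaky integrate-and-fire neuron, spatiotemporal spike pattern, coincidence detection, false alarms, large deviations, shot noise

## 1 Introduction

Masquelier (2016) studied a leaky integrate-and-fire (LIF) neuron that must tell a frozen Poisson pattern from fresh Poisson input. He found that a time constant of at most a few tens of ms usually maximizes the SNR, even for much longer patterns. Masquelier and Kheradpisheh (2018) extended this to several patterns. They noted that a high SNR need not mean few false alarms when the potential is skewed, and therefore required at least ten input spikes per time constant.

Is this precaution enough? Is the neuron with the best SNR also the one that errs least? And how rare can false alarms be made, if the weights and the shape of the postsynaptic potential are free? With $N$ afferents the threshold lies of order $\sqrt N$ standard deviations above the noise. That far out, what matters is the number of spikes *per afferent* in the integration window. We show that for excitatory weights, large $N$ and long patterns, this reverses the conclusion. The best detectors are integrators, and they approach a universal limit of $1/4$ nat per afferent.

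Chi (2005) and Chan and Loh (2007) obtained false alarm exponents for spike train template matching with prescribed scores. In convex geometry, the expected Cramér transform is known to govern the smallest half-space containing a random point (Dyer et al., 1992; Gatzouras and Giannopoulos, 2009; Brazitikos and Chasapis, 2024). Our formula for the exponent (Theorem 1) adapts these ideas.

The main result is the sharp bound on that exponent (Theorem 2). Elementary arguments give $1/2$. For Gamma and inverse Gaussian laws, $1/4$ follows from the Gaussian tail comparisons of Harremoës (2016). Such a comparison is false for general shot noise, since a Poisson variable can exceed its mean with probability greater than $1/2$. We use a different argument, which covers all potential shapes at once.

## 2 Formal description of the problem

There are $N$ independent Poisson afferents of rate $f$. The *pattern* is one realization of their spikes in $[0,L]$. At each *presentation*, it is completed by fresh Poisson spikes outside $[0,L]$, and every spike is shifted by an independent jitter, uniform on $[-T,T]$, with $T\ge0$. The fresh spikes are jittered too, so that the pattern's edges carry no rate cue. Averaged over patterns, a presentation is thus exactly Poisson.

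Each spike evokes a potential $K\ge0$. We assume that $K$ vanishes at negative times, has finitely many discontinuities, and is bounded by a decaying exponential. Its scale can be absorbed in the weights, so we set

$$f\int K^2=1,\qquad \kappa=f\int K^3,\qquad b=\sup K .$$

For the LIF with instantaneous synapses,

$$K(t)=be^{-t/\tau}\quad(t\ge0),\qquad b=\sqrt{2/(f\tau)},\qquad\kappa=2b/3 .$$

If afferent $i$ fires at times $t_{ij}$, the membrane potential, measured from its mean in noise, is

$$V(t)=\sum_{i=1}^N w_iX_i(t),\qquad X_i(t)=\sum_jK(t-t_{ij})-f\int K,\qquad w_i\ge0 .$$

In noise, $X_i(t)$ has mean 0, variance 1 and skewness $\kappa$.

The neuron *responds* if $V(t)\ge\theta$ for some $t\in[0,D]$, where $D\ge L+T$ is fixed. Only the first crossing counts, and we do not model the reset. Let $H$ be the probability of responding to a presentation, given the pattern. Let $\alpha$ be the probability of responding to pure noise. We want to compute

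$$\alpha_N^*=\inf\{\alpha:\ w\in[0,\infty)^N,\ \theta\in\mathbb R,\ H\ge1/2\},$$

where $w$ and $\theta$ may depend on the pattern in any way. The limit $N\to\infty$ is always taken first. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $x_\pm=\max(\pm x,0)$.

## 3 A theoretical ceiling

### 3.1 Deriving the false alarm exponent

The cumulant generating function of one afferent's contribution, and its one-sided Cramér transform, are

$$\Lambda(u)=f\int\left(e^{uK}-1-uK\right),\qquad\psi(x)=\sup_{u\ge0}\,[ux-\Lambda(u)] .$$

The supremum is reached at $u=\psi'(x)$, the solution of $\Lambda'(u)=x_+$. Since $\Lambda''\ge1$ on $[0,\infty)$, the function $\psi'$ is 1-Lipschitz and $0\le\psi'(x)\le x_+$. Hence

$$\psi(x+y)\le\psi(x)+|xy|+y^2/2. \tag{1}$$

Let $g(t)=\mathbb EK(t-\xi)$, where $\xi$ is the jitter. The mean contribution of afferent $i$ to a presentation is

$$Y_i(t)=\mathbb E[X_i(t)\mid\text{pattern}]=\sum_{s}g(t-s)-f\int_0^Lg(t-s)\,ds,$$

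where the sum runs over its spikes in the pattern.

**Theorem 1.** *In the model of Section 2, as $N\to\infty$,*

$$-\frac1N\log\alpha_N^*\ \longrightarrow\ \mathcal E:=\sup_{0\le t\le D}\mathbb E\,\psi(Y_1(t))$$

*in probability over the pattern.*

We first need a lower bound on false alarms that is uniform in the weights.

**Lemma.** *There is a constant $C=C(b,\kappa)$ such that, in noise, for all $N$, $w\in[0,\infty)^N$ and $x\in\mathbb R^N$,*

$$\Pr\big(w\cdot X(0)\ge w\cdot x\big)\ge C^{-1}\exp\Big(-\sum_i\psi(x_i)-C|x|\Big).$$

*Proof.* We may assume $w\neq0$. Put $u_i=\psi'(x_i)$, and let $Q$ have density $e^{\ell}$ with respect to the noise, where $\ell=\sum_i[u_iX_i-\Lambda(u_i)]$. Under $Q$ the $X_i$ are independent, with means $(x_i)_+$.

Let $W=\sum_i w_i(X_i-(x_i)_+)$. On $[0,\infty)$ we have $\Lambda''''\le b^2\Lambda''\le b^2(\Lambda'')^2$. Adding cumulants gives $\mathbb E_QW^4\le(3+b^2)(\mathbb E_QW^2)^2$. Since $W$ is centered, the Cauchy–Schwarz and Hölder inequalities give

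$$Q(W\ge0)\ge\frac{(\mathbb E_Q|W|)^2}{4\,\mathbb E_QW^2}\ge\frac{(\mathbb E_QW^2)^2}{4\,\mathbb E_QW^4}\ge c:=\frac1{4(3+b^2)}.$$

Next, $\mathbb E_Q\ell=\sum_i\psi(x_i)$. From $\Lambda''\le1+b\Lambda'$ and $\Lambda'(u)\ge u+\kappa u^2/2$ we get

$$\operatorname{Var}_Q\ell=\sum_iu_i^2\Lambda''(u_i)\le(1+2b/\kappa)|x|^2 .$$

By Chebyshev's inequality, for $C$ large enough, the event $\{W\ge0,\ \ell\le\sum_i\psi(x_i)+C|x|\}$ has $Q$-probability at least $c/2$. It implies $w\cdot X\ge w\cdot x$. Integrating $e^{-\ell}$ over it proves the lemma. ∎

*Proof of Theorem 1.* We discretize time with an upper envelope, as in Chi (2005). Let $K_\eta(t)=\sup_{0\le s\le\eta}K(t+s)$ and

$$X_i^\eta(t)=\sum_jK_\eta(t-t_{ij})-f\int K,\qquad Y_i^\eta(t)=\mathbb E[X_i^\eta(t)\mid\text{pattern}].$$

A response implies $w\cdot X^\eta(t)\ge\theta$ at some point of the finite grid $\eta\mathbb Z\cap[0,D]$. As $\eta\to0$, dominated convergence shows that the cumulant generating function $\Lambda_\eta$ of $X_i^\eta(t)$ tends to $\Lambda$ locally uniformly. It also shows that $X_i^\eta(t)\to X_i(t)$ in $L^2$, uniformly in $t$. The same then holds for $Y_i^\eta(t)\to Y_i(t)$.

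*The exponent can be reached.* Fix $t\in[0,D]$ and $B,\varepsilon>0$, and take

$$w_i=\min\{\psi'(Y_i(t)),B\},\qquad\theta=N\big(\mathbb E[w_1Y_1(t)]-\varepsilon\big). \tag{2}$$

In a presentation, $\mathbb E[w_1X_1(t)]=\mathbb E[w_1Y_1(t)]$. So $H\to1$ in probability, by the law of large numbers. Chernoff's bound on the grid gives

$$\alpha\le(1+D/\eta)\exp\Big(-\theta+\sum_i\Lambda_\eta(w_i)\Big).$$

The exponent is therefore at least $\mathbb E[w_1Y_1(t)-\Lambda_\eta(w_1)]-\varepsilon$. Let $\eta,\varepsilon\to0$, then $B\to\infty$. By monotone convergence the limit is $\mathbb E\psi(Y_1(t))$.

*It cannot be exceeded.* Fix $\eta,\varepsilon>0$. At each grid point, the conditional variances of the $X_i^\eta(t)$ given the pattern are i.i.d. and integrable. Their maximum is thus $o(N)$ in probability. By Chebyshev's inequality, the conditional probability that

$$w\cdot X^\eta(t)>w\cdot Y^\eta(t)+\varepsilon\sqrt N\,|w|$$

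at some grid point tends to 0, uniformly in $w$.

So, for a set of patterns of probability tending to 1, every detector with $H\ge1/2$ and $w\ne0$ has a grid point $t$ such that

$$\theta\le w\cdot x,\qquad x=Y^\eta(t)+\varepsilon\sqrt N\,w/|w|. \tag{3}$$

(If $w=0$, then $H\ge 1/2$ forces $\alpha=1$.) By (1),

$$\sum_i\psi(x_i)\le\sum_i\psi(Y_i^\eta(t))+\varepsilon\sqrt N\,|Y^\eta(t)|+\varepsilon^2N/2 .$$

By the law of large numbers, this is $N[\mathbb E\psi(Y_1^\eta(t))+O(\varepsilon)+o(1)]$, and $|x|=O(\sqrt N)$. We apply the Lemma and let $\varepsilon\to0$. Finally we let $\eta\to0$, using (1) and the $L^2$ convergence. ∎

### 3.2 Bounding the exponent

We now consider any variable $X$ with

$$\log\mathbb Ee^{i\omega X}=\mathbb E\,\frac{e^{i\omega J}-1-i\omega J}{J^2}, \tag{4}$$

where $J\ge0$ is a random variable with finite mean $\kappa$, and the fraction is extended by continuity at $J=0$. This is Kolmogorov's canonical form for the centered, unit-variance, infinitely divisible laws with no negative jumps and with third moment $\kappa$. Our shot noise corresponds to $J=K(s)$, with $s$ drawn from the density $fK^2$.

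We define $\psi$ as before, from $\Lambda(u)=\mathbb E[(e^{uJ}-1-uJ)/J^2]$, which may now be infinite.

**Theorem 2.** *For every $X$ of the form (4),*

$$\mathbb E\,\psi(X)\le\min\left\{\frac1{4\sqrt{1+\kappa/50}},\ \frac1{2\sqrt{1+2\kappa}}\right\}.$$

*In particular $\mathbb E\psi(X)\le1/4$, with equality exactly for the Gaussian.*

Skewness has two opposite effects. It moves the pattern's variance above the mean, where excitatory weights can use it. It also thickens the upper tail of the noise. We must show that the second effect always wins.

*Proof.* If $\kappa=0$, then $X$ is Gaussian, $\psi(x)=x_+^2/2$ and $\mathbb E\psi(X)=1/4$. Assume $\kappa>0$.

*Step 1: the cost of skewness.* For $u\geq 0$, the function $(e^{uJ}-1-uJ)/J^2$ is convex in $J\ge0$. Jensen's inequality gives $\Lambda(u)\ge(e^{\kappa u}-1-\kappa u)/\kappa^2$. Hence $\psi(x)\le h(\kappa x)/\kappa^2$ for $x\ge0$, where $h(z)=(1+z)\log(1+z)-z$ is the function of Bennett (1962).

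We claim that $h(z)\le z^2/(2s)$, where $s=\sqrt{1+2z/3}$. Both sides vanish at $z=0$, as do their first derivatives. Their second derivatives in $z$ are $2/(3s^2-1)$ and $(3s^4+2s^2+3)/(8s^5)$. The claim follows from

$$(3s^4+2s^2+3)(3s^2-1)-16s^5=(s-1)^3(9s^3+11s^2+9s+3)\ge0 .$$

Therefore

$$\psi(x)\le x_+G(x_+),\qquad G(x)=\frac{x}{2\sqrt{1+2\kappa x/3}}. \tag{5}$$

*Step 2: reduction to one number.* Put $a=\mathbb EX_+=\mathbb EX_-$ and $q=\mathbb EX_+^2\in(0,1)$. By Cauchy–Schwarz, $a^2\le q\Pr(X>0)$ and $a^2\le(1-q)\Pr(X<0)$. Hence $a^2\le q(1-q)$.

The function $G$ is concave on $[0,\infty)$. Jensen's inequality, under the law of $X$ weighted by $X_+/a$, gives $\mathbb E\psi(X)\le aG(q/a)$. Put

$$\delta=2q-1=\mathbb E[X|X|],\qquad r=\sqrt{\frac{1+\delta}{1-\delta}} .$$

Then $q/a\ge r$, and so

$$16\,\big(\mathbb E\psi(X)\big)^2\le\frac{(1+\delta)^2}{1+2\kappa r/3}. \tag{6}$$

*Step 3: the gain from skewness.* We now prove

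$$\delta\le\frac{2\kappa(2+\kappa)}{15}. \tag{7}$$

We use a Fourier representation of positive-part moments (see Pinelis, 2011), namely $x|x|=\frac4\pi\int_0^\infty(\omega x-\sin\omega x)\,\omega^{-3}d\omega$. Write $\mathbb Ee^{i\omega X}=e^{-R-iI}$ and $S=\kappa\omega^3/6$, where

$$R=\mathbb E\frac{1-\cos\omega J}{J^2},\qquad I=\mathbb E\frac{\omega J-\sin\omega J}{J^2}\in[0,S].$$

By Fubini's theorem,

$$\delta=\frac{2\kappa}{3\pi}\int_0^\infty e^{-R}\,\frac{\sin I}{S}\,d\omega\le\frac{2\kappa}{3\pi}\,\Omega,\qquad\Omega=\int_0^\infty e^{-R}\min(1,1/S)\,d\omega. \tag{8}$$

We need the classical inequality $1-\cos z\ge z^2/2-z^3/10$ for $z\ge0$ (Prawitz, 1973). It follows from Taylor's formula for $z\le2.4$, and is trivial for $z\ge5$. In between, use $1-\cos z\ge2-(z-\pi)^2/2$: the remaining cubic difference exceeds $0.02$ at its minimum, near $z=4.13$. Thus

$$R\ge\max\big(0,\ \omega^2/2-3S/5\big).$$

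Let $\omega_1=(30/\kappa)^{1/3}$ and $\omega_2=7/(2\kappa)$. Three ranges cover $(0,\infty)$.

- For $\omega\le\omega_1$ we have $S\le5$, and then $e^{3S/5}\min(1,1/S)\le1+5S/6$. On $[0,1]$ this follows from convexity and $e^{3/5}<11/6$. On $[1,5]$, the function $\log(S+5S^2/6)-3S/5$ is concave and positive at both ends. This range contributes to $\Omega$ at most
$$\int_0^\infty e^{-\omega^2/2}(1+5S/6)\,d\omega=\sqrt{\pi/2}+5\kappa/18 .$$
- The range $\omega\ge\omega_2$ contributes at most $\int_{\omega_2}^\infty d\omega/S=12\kappa/49$.
- For $\omega_1\le\omega\le\omega_2$ we have $R\ge3\omega^2/20$. This range, if not empty, contributes at most
$$\frac{3e^{-3\omega_1^2/20}}{\kappa\omega_1^2}=\frac{\kappa}{300}\,\omega_1^4e^{-3\omega_1^2/20}\le\frac\kappa{300}\Big(\frac{40}{3e}\Big)^2<0.081\,\kappa .$$

Adding up,

$$\Omega\le\sqrt{\pi/2}+0.61\,\kappa. \tag{9}$$

So $\delta\le0.266\,\kappa+0.130\,\kappa^2$, which implies (7).

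*Step 4: comparing the two.* Note that

$$(1+\delta)^2/r=(1+\delta)\sqrt{1-\delta^2}\le4/3. \tag{10}$$

The reciprocal of the right side of (6) is therefore at least $1/4+\kappa/2$. This gives the second bound of the theorem.

For the first bound we need

$$(1+\delta)^2(1+\kappa/50)\le1+2\kappa r/3 .$$

By (10), it is enough that $\delta(2+\delta)\le16\kappa r/25$. This is clear if $\delta\le0$, so let $\delta>0$. The identity

$$(2-\delta)^2(1+\delta)-(2+\delta)^2(1-\delta)=2\delta^3$$

gives $(2+\delta)/r\le2-\delta$. It remains to check that $\delta(2-\delta)\le16\kappa/25$.

This is clear if $\kappa\ge25/16$. Otherwise the right side $d$ of (7) is less than 1, and

$$\delta(2-\delta)\le d(2-d)=\frac{4\kappa}{225}\Big[36-(\kappa-1)^2(\kappa+6)\Big]\le\frac{16\kappa}{25}.\qquad∎$$

We return to the neuron. Define its integration time as $\tau_K=(\int K)^2/\int K^2$, which is $2\tau$ for the LIF.

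**Corollary 3.** *In the model of Section 2, for all $K$, $f$, $T$ and $L$, the exponent $\mathcal E$ satisfies both bounds of Theorem 2, and $\kappa\ge(f\tau_K)^{-1/2}$. Thus $\mathcal E<1/4$. Moreover, $\mathcal E\to1/4$ requires $f\tau_K\to\infty$, whereas $f\tau_K\to0$ forces $\mathcal E\to0$.*

*Proof.* Since $\psi$ is convex, conditional Jensen gives $\mathbb E\psi(Y_1(t))\le\mathbb E\psi(X_1(t))$. By Cauchy–Schwarz, $1=(f\int K^2)^2\le\kappa f\int K=\kappa\sqrt{f\tau_K}$. ∎

### 3.3 Optimizing the time constant

The LIF comes arbitrarily close to this ceiling, so for long patterns no other potential shape has a better limiting exponent.

**Theorem 4.** *Consider the LIF. Fix $f$ and $T$, and let $L\to\infty$. Then*

$$\sup_\tau\mathcal E=\frac14-(1+o(1))\,\varepsilon_L,\qquad\varepsilon_L=\frac1{18}\sqrt{\frac{\log(fL)}{\pi fL}}.$$

*This is achieved by $\tau_0=4L/\log(fL)$. Every choice $\tau(L)$ that achieves it satisfies $\tau\sim\tau_0$.*

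*Proof.* Write $Y=Y_1(t)$. Its second and third moments are $m_k=f\int_0^Lg(t-s)^k\,ds$, for $k=2,3$. Jensen's inequality over the jitter gives, for all $t$,

$$m_2\le1-e^{-2L/\tau},\qquad m_3\le\kappa. \tag{11}$$

We have $g\ge K$ on $[T,\infty)$. So, at $t=L+T$,

$$m_2\ge e^{-2T/\tau}(1-e^{-2L/\tau}),\qquad m_3\ge\kappa e^{-3T/\tau}(1-e^{-3L/\tau}). \tag{12}$$

If $m_2<1/4$, then $\mathbb E\psi(Y)\le m_2/2<1/8$. For $m_2\ge1/4$ we claim that, as $\tau\to\infty$, uniformly in $L$ and $t$,

$$\mathbb E\psi(Y)=\frac{m_2}4+\frac{m_3m_2^{-1/2}-2\kappa m_2^{3/2}}{6\sqrt{2\pi}}+o(\kappa). \tag{13}$$

We first expand $\psi$. Here $\Lambda(u)=\sum_{k\ge2}2b^{k-2}u^k/(k\cdot k!)$. Consecutive coefficients have ratio $bk/(k+1)^2\le\kappa/3$. Hence $\Lambda(u)\le u^2/(2-2\kappa u/3)$ for $0\le u<3/\kappa$. Taking $u=y/(1+\kappa y/3)$ gives $\psi(y)\ge y^2/(2+2\kappa y/3)$ for $y\ge0$. Together with (5), this shows that, uniformly in $y$,

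$$\psi(y)=y_+^2/2-\kappa y_+^3/6+O(\kappa^2y^4).$$

The variable $Y/\sqrt{m_2}$ has the form (4), with $J\le2b\to0$. It therefore converges in law to a standard Gaussian. Since $\mathbb EY^4\le3+b^2$, we get

$$\mathbb EY_+^3=2m_2^{3/2}/\sqrt{2\pi}+o(1).$$

Now apply the identity in (8) to $Y/\sqrt{m_2}$, whose skewness is $m_3m_2^{-3/2}\le8\kappa$. Because $J\to0$ uniformly, the integrand tends to $e^{-\omega^2/2}$. So does the dominating function $e^{-R}\min(1,1/S)$, whose integral converges to $\sqrt{\pi/2}$ by (9) and Fatou's lemma. Generalized dominated convergence gives

$$\tfrac12\mathbb EY_+^2=\frac{m_2}4+\frac{m_3m_2^{-1/2}}{6\sqrt{2\pi}}+o(\kappa).$$

These limits hold along every sequence of parameters with $\tau\to\infty$ and $m_2\ge1/4$. This proves (13).

For small $\kappa$, the main term of (13) increases with $m_2$ and with $m_3$. We insert (11) and (12), and note that $T/\tau=o(\kappa)$. Whenever $\tau\to\infty$ and $L/\tau\to\infty$, we obtain

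$$\frac14-\mathcal E=\frac14e^{-2L/\tau}+\frac{1+o(1)}{9\sqrt{\pi f\tau}}. \tag{14}$$

At $\tau=\tau_0$, the right side is $(1+o(1))\varepsilon_L$.

Conversely, suppose that $1/4-\mathcal E\le(1+o(1))\varepsilon_L$. Corollary 3 forces $\tau\to\infty$. Then (11) and (13) force $L/\tau\to\infty$, so (14) applies. Its second term gives $\tau\ge(1-o(1))\tau_0$. Its first term gives $2L/\tau\ge(1/2-o(1))\log(fL)$, that is, $\tau\le(1+o(1))\tau_0$. With $\tau\sim\tau_0$, the second term alone is $(1+o(1))\varepsilon_L$. No choice of $\tau$ can therefore do better. ∎

The first loss in (14) comes from noise that precedes the pattern, and the second from skewness. Jitter does not appear at this order.

### 3.4 Detecting several patterns

Now let there be $P$ independent patterns, as in Masquelier and Kheradpisheh (2018). Let $\alpha^*_{N,P}$ be the smallest false alarm probability compatible with $H\ge1/2$ for each of them. Write $\mathcal E(Pf)$ for the one-pattern exponent at rate $Pf$, with the same potential shape.

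**Corollary 5.** *For fixed $P$, with error terms tending to 0 in probability as $N\to\infty$,*

$$\mathcal E(Pf)-o(1)\ \le\ \frac PN\log\frac1{\alpha^*_{N,P}}\ \le\ \frac14\Big(1+\frac{\kappa}{50\sqrt P}\Big)^{-1/2}+o(1).$$

*Proof.* Let a bar denote the average over the $P$ patterns or their presentations. The variable $\sqrt P\,\bar X_1$ is the shot noise with rate $Pf$ and potential $K/\sqrt P$. Its skewness is $\kappa/\sqrt P$, and its one-sided Cramér transform is $x\mapsto P\psi(x/\sqrt P)$.

For the lower bound, use (2) with $\bar Y_i(t)$ in place of $Y_i(t)$. By symmetry all patterns evoke the same mean response. The exponent obtained is $\sup_t\mathbb E\psi(\bar Y_1(t))=\mathcal E(Pf)/P$.

For the upper bound, (3) holds for each pattern at its own grid point. Averaging gives $\theta\le w\cdot\bar x$. The rest of that proof, followed by conditional Jensen, bounds the exponent by $\mathbb E\psi(\bar X_1)$. We conclude by applying Theorem 2 to $\sqrt P\,\bar X_1$. ∎

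Thus $P\log(1/\alpha)\le N/4$ with probability tending to 1. By Theorem 4, the constant is sharp for every $P$.

## 4 Maximizing the SNR can be far from optimal

### 4.1 Set-up

In Strategy #$n$ of Masquelier (2016), the LIF has equal weights on the $M$ afferents that fire at least $n$ times in a window of the pattern of length $\Delta t$. Its other weights are zero. Let $\Pi$ be a Poisson variable with mean $\lambda=f\Delta t$, and put $p=\Pr(\Pi\ge n)$ and $p'=\Pr(\Pi=n-1)$.

A selected afferent has mean excess rate $fp'/p$ in the window. By the calculation in that paper, its mean contribution peaks at

$$y=v_{\max}\frac{p'}p\sqrt{2f\tau},$$

where

$$v_{\max}=\min\Big(1,\frac{\Delta t}{2T}\Big)-\frac\tau{2T}\log\Big(1-e^{-\max(\Delta t,2T)/\tau}+e^{-|\Delta t-2T|/\tau}\Big).$$

The SNR defined there equals $y\sqrt{pN}$. For fixed parameters, the constraint $\tau fM\ge10$ holds automatically as $N\to\infty$.

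### 4.2 Results: two different optima

**Proposition 6.** *With the best threshold subject to $H\ge1/2$, Strategy #$n$ has false alarm exponent*

$$p\,\psi(y)=pf\tau\,\max_{u\ge0}\Big[u\Big(1+v_{\max}\frac{p'}p\Big)-\sum_{k\ge1}\frac{u^k}{k\cdot k!}\Big]. \tag{15}$$

*Fix $f$ and $L$, and let $(n,\Delta t,\tau)$ maximize the SNR. As $T\to0$, we have $f\tau\to0$. Hence (15) tends to 0, and so does the exponent $\mathcal E$ of the best non-negative weights at that $\tau$.*

*Proof.* We have $M/N\to p$, and the selected afferents are i.i.d. Give them unit weights. By the law of large numbers, the threshold $M(y-\varepsilon)$ has $H\to1$ in probability. With the grid of Section 3.1, the threshold $M(y+\varepsilon)$ likewise has $H\to0$. Apply Chernoff's bound to the first threshold, and the Lemma with all $x_i=y+\varepsilon$ to the second. Letting $\varepsilon\to0$ gives the exponent $p\psi(y)$. The series for $\Lambda$ then gives (15).

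Put $s=\Delta t/\tau$. Jitter averages the response over time shifts, so $v_{\max}\le1-e^{-s}$. Also $\lambda p'=\mathbb E[(\Pi-\lambda)\mathbf 1_{\Pi\ge n}]$. By Cauchy–Schwarz,

$$\frac{\mathrm{SNR}^2}N=\frac{2v_{\max}^2}s\cdot\frac{\lambda p'^2}p\le A(s)\,q(\lambda),$$

where $A(s)=2(1-e^{-s})^2/s$ and $q(\lambda)=\mathbb E(\Pi-\lambda)_+^2/\lambda$.

Taking $n=1$ and $\lambda$ small shows that the optimal value tends to $\max A$ as $T\to0$. The optimal parameters must therefore have $A(s)\to\max A$ and $q(\lambda)\to1$. The first limit keeps $s$ away from 0. The second forces $\lambda\to0$, since $q$ is continuous, is less than 1, and tends to $1/2$ at infinity. So $f\tau=\lambda/s\to0$, and Corollary 3 applies. ∎

The best achievable exponent, in contrast, stays bounded away from 0 as $T\to0$, as one sees by holding $\tau$ and $\Delta t$ fixed in (15).

The difference already appears at the operating point of Masquelier (2016). Table 1 compares his SNR-optimal detector with a slower one that reads the whole 100 ms pattern used in his simulations.

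**Table 1.** Numerical values of the formulas above, for Strategy #1 with $f=3.2$ Hz and $T=3.2$ ms.

| $\tau$ | $\Delta t$ | SNR ($N=10^4$) | Gaussian estimate $\mathrm{SNR}^2/2N$ | Exponent (15) |
|---|---|---|---|---|
| 18 ms | 23 ms | 81 | 0.33 | 0.093 |
| 90 ms | 100 ms | 70 | 0.24 | 0.148 |

Three points stand out.

- The two criteria rank the detectors in opposite orders. Asymptotically, the slower one reaches a given false alarm probability with about 37% fewer afferents.
- The Gaussian estimate for the faster detector exceeds $1/4$, a value that no detector of Section 2 can reach.
- Graded weights cannot remove this discrepancy. At $\tau=18$ ms we have $\kappa\approx3.93$, so Corollary 3 gives $\mathcal E<0.17$ for every pattern duration.

## 5 Discussion

A short time constant makes each afferent's contribution sparse and skewed. The SNR counts what this adds to the signal, but not what it adds to the tail of the noise. Theorem 2 shows that, relative to the Gaussian limit, the net effect is always a loss.

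The sign of the weights is essential. Take $T=0$, $L=1/f$, and a rectangular potential of width $L$. Give weight $-1$ to the $M\approx N/e$ afferents that are silent in the pattern, and let the neuron respond only when they are all silent for a time $L$. Then $H=1$ and $\alpha\le(1+fMD)e^{-M}$. The exponent is at least $1/e$, which exceeds $1/4$.

The resource being counted also matters. We counted available afferents, as in the original problem. Per *connected* synapse, the two detectors of Table 1 earn 1.31 and 0.54 nats. The coincidence detector is thus the more economical in synapses, and it responds sooner. With $10^4$ afferents and one pattern, both detectors have negligible false alarm rates. The ceiling matters when few afferents carry the pattern, or when several patterns share them. For long patterns the optimal integration time exceeds usual membrane time constants, so slower processes, such as slow synaptic currents, would be needed.

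Can spike-timing-dependent plasticity find the optimal weights? The additive rule gives nearly binary weights, on a window analyzed by Danesh and Valizadeh (2026). Equation (2) suggests a weight-dependent depression instead. If the postsynaptic spike is held at time $t$ and the presynaptic trace has time constant $\tau$, the mean trace is an affine function of $Y_i(t)$. A mean drift proportional to $Y_i(t)-\Lambda'(w_i)$, clipped at zero, then has $\psi'(Y_i(t))$ as its stable equilibrium. We have not shown that an unsupervised neuron reaches this state. Nor have we determined the sharp ceiling for binary weights.
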